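\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathsf M}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\makeatletter
\renewcommand{\p@subsection}{}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\begin{document}

\title{Learning from Quantum Data Is Equivalent to Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many copies of unknown quantum states are needed to learn a given class of classifiers? We answer this question for every class, up to a factor of the order of the number of qubits per state and up to the dependence on the accuracy. For transductive learners, the answer is the number of qubits needed to program the class into a fixed measuring device. For inductive learners, it is the number of bits. The upper bound is an Occam's razor for quantum hypotheses and quantum data: a model whose trainable part is an arbitrary $k$-qubit state can be trained to accuracy $\epsilon$ on $\mathcal O(k/\epsilon^2)$ single-copy examples, although it has exponentially many parameters. The lower bound shows that every learner yields such a model. We use the equivalence to determine when training copies can replace fresh data, and to show that extra test copies give at most a polynomial advantage for learning single-copy measurements. In dimension $d$, the largest possible cost of not knowing the training states is a factor $\tilde\Theta(d)$. Finally, for fixed $V$ and fixed small error, learning the optimal unconstrained classifier on $V$ test copies takes $\tilde\Theta(d^{V+1})$ training copies, where tomography uses order $d^{2V}$.
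\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Summary}

This section sets up the problem, states the main theorem, and lists the consequences that are proved later.

\subsection{Scope}

Banchi, Pereira, Jose and Simeone \cite{BPJS} describe the cost of learning from quantum data by three numbers: the number $N$ of examples, the number $S$ of copies of each training state, and the number $V$ of copies of the test state. They distinguish \emph{inductive} learners, which measure the training data and keep a classical record, from \emph{transductive} learners, which may process the training data together with the test state. When the training states are known, the error is governed by the Rademacher complexity. When they are unknown there is a further error, the knowledge gap, which Ref.~\cite{BPJS} estimates for several architectures. That work leaves open which strategy makes the best use of the training resources, and how these should be divided between $N$ and $S$.

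For general classes, existing upper bounds use partitions into jointly measurable subclasses \cite{HPS,MP,DM}, or covering numbers together with quantum threshold search \cite{BO,FQR}. They concern learners that output a classical description. Existing general lower bounds use the fat-shattering dimension \cite{MP} or, in a related model, the VC dimension and the distinguishability of two data distributions \cite{PG}. As we will see, the copy complexity can be exponentially larger than the fat-shattering dimension, and exponentially smaller than the logarithm of the covering number.

We show that it is captured by a quantity from another subject: the size of the program register of a \emph{programmable measurement} \cite{NC,DB,DP}. Connections between learning and programming have been studied for particular families, such as qubit classifiers \cite{SCMB} and the full unitary group \cite{YRC}. Here the connection holds for all classes and all data distributions.

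\subsection{Learning Settings}

An input $x$ from an arbitrary set $\mathcal X$ determines a state $\rho(x)$ of $q\geq1$ qubits, and we write $d=2^q$. The learner does not see $x$; any visible classical information is counted as part of $\rho(x)$. Inputs and labels $y=\pm1$ follow an unknown distribution $P$. To avoid questions of measurability, we take $P$ to have finite support, of any size.

A hypothesis class $\F$ is a set of functions $f:\mathcal X\to[-1,1]$, where $f(x)$ is the mean of the predicted label. The average 01 loss is
\begin{equation}
L_P(f)=\tfrac12-\tfrac12\,\E_P[y f(x)].
\end{equation}
A binary measurement is described by a \emph{contraction}, by which we mean a Hermitian operator $A$ with $\|A\|\leq1$. We call $\F$ a \emph{class of $V$-copy measurements} if its elements have the form $f_A(x)=\Tr[A\rho(x)^{\otimes V}]$.

One training example is in the state $\omega_{P,S}=\E_P[\proj y\otimes\rho(x)^{\otimes S}]$, with $S\geq1$. We consider three kinds of learner.
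\begin{itemize}
\item A \emph{transductive learner} is any contraction $T$ on the training set and the test copies. Its mean prediction is $g_P(x)=\Tr[T(\omega_{P,S}^{\otimes N}\otimes\rho(x)^{\otimes V})]$.
\item An \emph{inductive learner} has $T=\sum_jE_j\otimes B_j$, where $\{E_j\}$ is a finite POVM on the whole training set and the $B_j$ are contractions on the test copies.
\item A \emph{known-state learner} receives the labels and classical descriptions of the training states, and outputs a contraction on the test copies.
\end{itemize}
The \emph{optimality gap} of a learner is $\sup_P[L_P(g_P)-\inf_{f\in\F}L_P(f)]$. No hypothesis is assumed to fit the data, and $g_P$ need not belong to $\F$. We write $\mathcal E^{\rm tr}(N,S,V)$ and $\mathcal E^{\rm ind}(N,S,V)$ for the smallest gaps of transductive and inductive learners. The \emph{copy complexities} $C^{\rm tr}(\epsilon,V)$ and $C^{\rm ind}(\epsilon,V)$ are the least values of $NS$ for which such a learner has gap at most $\epsilon$.

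\subsection{Programs}

A \emph{$k$-qubit processor} is a contraction $W$ on a $k$-qubit memory $\M$ and the $V$ test copies. A \emph{program} is a state $\pi$ of $\M$, and it implements the classifier
\begin{equation}
W_\pi(x)=\Tr[W(\pi\otimes\rho(x)^{\otimes V})].
\end{equation}
The \emph{programming error} of $\F$ is
\begin{equation}
\alpha^{\rm q}(k,V)=\min_W\ \sup_{f\in\F}\ \min_\pi\ \sup_x\ \tfrac12|f(x)-W_\pi(x)|.
\end{equation}
A \emph{$k$-bit processor} has the form $W=\sum_{j=1}^{2^k}\proj j\otimes B_j$, so that its programs are probability distributions over a dictionary of $2^k$ measurements. Restricting to these defines $\alpha^{\rm c}(k,V)$. The \emph{program sizes} $k^{\rm q}(\epsilon,V)$ and $k^{\rm c}(\epsilon,V)$ are the least $k$ for which the respective error is at most $\epsilon$.

These definitions involve no data. The programmer knows $f$ and may prepare any state.

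\subsection{Overview of Results}

\begin{thm}[Learning is equivalent to programming]\label{thm:main}
For every embedding $\rho(x)$, every class $\F$ and all $S\geq V$,
\begin{align}
\alpha^{\rm q}\big(N(Sq+1),V\big)\ \leq\ \mathcal E^{\rm tr}(N,S,V)\ &\leq\ \min_k\left\{\alpha^{\rm q}(k,V)+\sqrt{\frac{k\ln2}{N+1}}\right\},\label{eq:maintr}\\
\alpha^{\rm c}\big(2N(Sq+1)+2Vq+1,V\big)\ \leq\ \mathcal E^{\rm ind}(N,S,V)\ &\leq\ \min_k\left\{\alpha^{\rm c}(k,V)+\sqrt{\frac{k\ln2}{N+1}}\right\}.\label{eq:mainind}
\end{align}
The lower bounds also hold for $S<V$. Consequently,
\begin{align}
\frac{k^{\rm q}(\epsilon,V)}{q+1}\leq C^{\rm tr}(\epsilon,V)&\leq\frac{3Vk^{\rm q}(\epsilon/2,V)}{\epsilon^2},&
\frac{k^{\rm c}(\epsilon,V)}{2(q+1)}-V\leq C^{\rm ind}(\epsilon,V)&\leq\frac{3Vk^{\rm c}(\epsilon/2,V)}{\epsilon^2}.\label{eq:copy}
\end{align}
\end{thm}

Thus one strategy is nearly optimal for every class: choose the smallest processor that can run the class, and train its program. Within the factors in Eq.~\eqref{eq:copy}, transduction improves on induction exactly when qubits are better than bits at describing the hypotheses. Ref.~\cite{BPJS} ends by suggesting a link between quantum advantages in compression and in learning. Theorem~\ref{thm:main} gives such a link, with the hypothesis rather than the input as the compressed object.

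We draw four consequences.

\textbf{1) Data versus training copies.} For inductive learners of measurement classes, we determine the feasible pairs $(N,S)$ up to factors polynomial in $q$, $V$ and $1/\epsilon$. The number $N$ must reach the known-state sample complexity, the product $NS$ must reach the metric entropy, and nothing else is required. For transductive learners the analogous rule is false.

\textbf{2) Test copies.} If a class of single-copy measurements on arbitrary $q$-qubit states can be learned with polynomial $N$, $S$ and $V$, then it can be learned with polynomial $N$ and $S=V=1$.

\textbf{3) The cost of unknown states.} If such a class can be learned from $n$ known states, then it can be learned from $\mathcal O(nd)$ unknown ones at fixed accuracy. The factor $d$ is optimal up to a logarithm, even for transductive learners.

\textbf{4) Unconstrained operations.} For fixed $V$, fixed small error and $S\geq V$, the best $V$-copy classifier can be learned if and only if $N\gtrsim d^V$ and $NS\gtrsim d^{V+1}$, up to logarithmic factors.

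\subsection{Organization of the Paper}

Sections~\ref{sec:occam} and~\ref{sec:converse} prove the two halves of Theorem~\ref{thm:main}. Sections~\ref{sec:NS} and~\ref{sec:V} treat training and test copies, and Section~\ref{sec:app} contains the applications. Section~\ref{sec:end} discusses what remains open. Appendix~\ref{app:math} states the tools that we use, and Appendix~\ref{app:lower} constructs the hard examples. Entropies are in nats, $0<\epsilon\leq1$, and $\sigma_i$ denotes independent uniform signs.

\section{From Programs to Learners}\label{sec:occam}

In this section we show that the best program for any processor can be prepared, to good accuracy, from a number of examples linear in the number of program qubits.

\subsection{An Occam's Razor for Quantum Programs}

Let $Z$ be the finite-dimensional system that carries one example, and let $0\leq\Lambda\leq\openone$ be a loss observable on $\M Z$. Define
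\begin{equation}
L(\pi,\omega)=\Tr[\Lambda(\pi\otimes\omega)],\qquad L_*(\omega)=\min_\pi L(\pi,\omega).
\end{equation}

\begin{thm}\label{thm:occam}
Let $\M$ have $k$ qubits and let $\delta=k\ln2/(N+1)$. There is a channel $\mathcal T$ from $Z^{\otimes N}$ to $\M$ such that, for every state $\omega$,
\begin{equation}
L\big(\mathcal T(\omega^{\otimes N}),\omega\big)\leq L_*(\omega)+\sqrt\delta.\label{eq:slow}
\end{equation}
For each $\lambda>0$ there is also a channel such that, for every $\omega$,
\begin{equation}
L\big(\mathcal T(\omega^{\otimes N}),\omega\big)\leq(1+\lambda)L_*(\omega)+(1+\lambda^{-1})\delta.\label{eq:fast}
\end{equation}
\end{thm}

\begin{proof}
First suppose that $\omega$ is drawn from a known, finitely supported prior $\mu$. Let $\pi_\omega$ be an optimal program for $\omega$, and consider the state
\begin{equation}
\Omega_{\M Z_1\dots Z_{N+1}}=\E_\mu\big[\pi_\omega\otimes\omega^{\otimes(N+1)}\big].
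\end{equation}
The examples can be prepared from a classical register holding $\omega$. By data processing, $I(\M{:}Z_1\dots Z_{N+1})$ is therefore at most the Holevo information of the ensemble $\{\pi_\omega\}$, which is at most $k\ln2$. By the chain rule, there is $t\in\{0,\dots,N\}$ with
\begin{equation}
I(\M{:}Z_{t+1}|Z_1\dots Z_t)_\Omega\leq\delta.
\end{equation}
Theorem~\ref{thm:FR} gives a channel $\mathcal R$ from $Z_1\dots Z_t$ to $\M Z_1\dots Z_t$ such that $(\mathcal R\otimes{\rm id})(\Omega_{Z_1\dots Z_{t+1}})$ has root fidelity at least $e^{-\delta/2}$ with $\Omega_{\M Z_1\dots Z_{t+1}}$.

Let $\mathcal T_\mu$ apply $\mathcal R$ to the first $t$ examples and discard everything except $\M$. Tracing out $Z_1\dots Z_t$ shows that the states
\begin{equation}
\E_\mu\big[\mathcal T_\mu(\omega^{\otimes N})\otimes\omega\big]\qquad\text{and}\qquad\E_\mu\big[\pi_\omega\otimes\omega\big]
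\end{equation}
have root fidelity $F\geq e^{-\delta/2}$. Let $p$ and $p_*$ be the expectations of $\Lambda$ in these two states. They are the prior averages of $L(\mathcal T_\mu(\omega^{\otimes N}),\omega)$ and of $L_*(\omega)$. The Fuchs--van de Graaf inequality gives
\begin{equation}
p-p_*\leq\sqrt{1-F^2}\leq\sqrt\delta.
\end{equation}
Monotonicity of the fidelity under the measurement $\{\Lambda,\openone-\Lambda\}$ gives $(\sqrt p-\sqrt{p_*})^2\leq2-2F\leq\delta$, and hence $p\leq(1+\lambda)p_*+(1+\lambda^{-1})\delta$.

It remains to remove the prior. For fixed $\omega$, the difference between the two sides of Eq.~\eqref{eq:slow} is an affine function of $\mathcal T$, and channels form a compact convex set. We have shown that every finite convex combination of these functions is nonpositive at some channel. By Lemma~\ref{lem:minimax}, one channel makes all of them nonpositive. The same argument proves Eq.~\eqref{eq:fast}.
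\end{proof}

The learner never estimates the losses of competing hypotheses. It only has to output a memory that is correlated with a fresh example in the same way as the optimal program. This is why the incompatibility of measurements, which obstructs empirical risk minimization \cite{BPJS}, does not enter the bound.

For classical programs and classical data, this is the agnostic form of Occam's razor \cite{BEHW,SSBD}. Aaronson \cite{Aar} proved a razor for quantum hypotheses when the data are classically described measurements. Threshold search \cite{BO} treats classical hypotheses and quantum data, with a cost quadratic in $k$. Theorem~\ref{thm:occam} allows both to be quantum. The chain-rule step is familiar from Bayesian learning \cite{XR} and from de Finetti arguments \cite{BH}, where it has also been combined with recovery maps \cite{LW}. Ref.~\cite{HHS} uses it with a classical index for the sequential prediction of quantum states.

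\subsection{Upper Bounds for Classification}

Let $W$ be an optimal $k$-qubit processor. Keep $V$ copies of each training state, so that $Z$ consists of a label and $V$ copies, and set $\Lambda=(\openone-Y\otimes W)/2$ with $Y=\sum_yy\proj y$. Then
\begin{equation}
L(\pi,\omega_{P,V})=L_P(W_\pi),\qquad L_*(\omega_{P,V})\leq\inf_{f\in\F}L_P(f)+\alpha^{\rm q}(k,V).
\end{equation}
The learner prepares $\mathcal T(\omega_{P,V}^{\otimes N})$ and runs $W$ on it and on the test copies. Equation~\eqref{eq:slow} gives the upper bound in Eq.~\eqref{eq:maintr}. If $W$ is a $k$-bit processor, the memory can be measured before the test state arrives. The learner is then inductive, which gives the upper bound in Eq.~\eqref{eq:mainind}. Taking $S=V$ and $N=\lfloor3k/\epsilon^2\rfloor$ gives the upper bounds in Eq.~\eqref{eq:copy}, since $4\ln2<3$.

\section{From Learners to Programs}\label{sec:converse}

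In this section we prove the converse. A training set already acts as a program that works on average over one distribution. A minimax argument produces a program that works on every input. Classical arguments of this kind are used for private learning \cite{BNS,FX} and for sample compression \cite{MY}.

\subsection{Lower Bounds for Classification}

\begin{lemma}\label{lem:uniform}
Let $W$ be a Hermitian operator on the memory and the test copies, and let $f\in\F$. Suppose that for every $P$ there is a program $\pi$ with $L_P(W_\pi)\leq L_P(f)+\epsilon$. Then there is a program $\pi$ with $\frac12|f(x)-W_\pi(x)|\leq\epsilon$ for all $x$.
\end{lemma}

\begin{proof}
Consider the affine functions $\pi\mapsto\frac y2(f(x)-W_\pi(x))$, indexed by $(x,y)$. Their convex combination with weights $P$ is $L_P(W_\pi)-L_P(f)$. By Lemma~\ref{lem:minimax}, one program makes all of them at most $\epsilon$. Both signs of $y$ occur, which gives the absolute value.
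\end{proof}

Let $T$ be a transductive learner with gap $\epsilon$. Regard it as a processor whose memory is the training set, which has $N(Sq+1)$ qubits. The programs $\omega_{P,S}^{\otimes N}$ satisfy the hypothesis of Lemma~\ref{lem:uniform} for every $f\in\F$. This proves the lower bound in Eq.~\eqref{eq:maintr}.

Now let $T=\sum_jE_j\otimes B_j$ be inductive, and put $D=2^{N(Sq+1)}$. The identity
\begin{equation}
(\openone,T)=\sum_j(E_j,\,E_j\otimes B_j)
\end{equation}
holds in a real vector space of dimension $D^2(1+d^{2V})$. By Carath\'eodory's theorem for cones, we can rescale the $E_j$ by nonnegative numbers so that the identity still holds and at most $D^2(1+d^{2V})$ of them are nonzero. The surviving $B_j$ form the dictionary of a processor with $2N(Sq+1)+2Vq+1$ bits. The outcome distribution of the rescaled POVM is a program that implements $g_P$, so Lemma~\ref{lem:uniform} gives the lower bound in Eq.~\eqref{eq:mainind}.

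The lower bounds in Eq.~\eqref{eq:copy} follow from $N(Sq+1)\leq NS(q+1)$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Tightness and Extensions}

\textbf{Tightness.} Neither the factor $\epsilon^{-2}$ nor the factor $q$ can be removed from Eq.~\eqref{eq:copy}. The two constant classifiers need one program bit and $\Omega(\epsilon^{-2})$ examples. Threshold functions on the $2^q$ basis states need only $\mathcal O(\epsilon^{-2})$ examples \cite{SSBD}. However, their programs reveal any chosen bit of the threshold given the more significant bits, so they need $\Omega(q)$ qubits \cite{Nay}.

\textbf{Bounded memory.} Suppose that a learner may keep only $k$ qubits between training and testing. Its testing stage is then a $k$-qubit processor, so Lemma~\ref{lem:uniform} applies to it. The learner of Section~\ref{sec:occam} obeys the restriction. The optimal gap therefore lies between $\alpha^{\rm q}(k,V)$ and $\alpha^{\rm q}(k,V)+\sqrt{k\ln2/(N+1)}$, with no dependence on the dimension.

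\textbf{Other losses.} Let a data point $z$ determine a joint state of an input and of a reference system that is withheld at test time. Let predictors be channels acting on the input, and let the loss $\ell(f,z)$ be the mean of a fixed observable between $0$ and $\openone$ on the output and the reference. Say that a program has error $\epsilon$ for $f$ if its loss is at most $\ell(f,z)+\epsilon$ for every $z$. Pulling the observable back through the processor gives an operator $\Lambda$ for Theorem~\ref{thm:occam}, and the proof of Lemma~\ref{lem:uniform} applies with the functions indexed by $z$. Hence Eq.~\eqref{eq:maintr} extends to multiple labels, bounded regression and quantum outputs, with $N(Sq+1)$ replaced by the number of qubits in the training set.

\section{Data Complexity versus Training Copy Complexity}\label{sec:NS}

The learners above use as few copies per example as possible. We now ask how far $N$ can be reduced when repeating a preparation is cheaper than collecting a new example. We use the worst-case Rademacher complexity
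\begin{equation}
R_N=\sup_{x_1,\dots,x_N}\E_\sigma\sup_{f\in\F}\frac1N\sum_{i=1}^N\sigma_if(x_i).
\end{equation}
With known states, empirical risk minimization has gap at most $R_N$, by symmetrization \cite{SSBD}. We also use the \emph{metric entropy} $h(\epsilon)$. This is the binary logarithm of the least size of a subset of $\F$ that is an $\epsilon$-net for the distance $\frac12\sup_x|f(x)-f'(x)|$.

\subsection{Inductive Learning}

\begin{lemma}\label{lem:entropy}
Every class satisfies $h(4\epsilon)\leq2(Vq+1)k^{\rm c}(\epsilon,V)/\epsilon^2$. A class of $V$-copy measurements also satisfies $k^{\rm c}(\epsilon,V)\leq\lceil h(\epsilon)\rceil$.
\end{lemma}

\begin{proof}
For the second claim, use the net as the dictionary. For the first, let $B$ be a mixture of the $2^k$ dictionary elements. Let $\hat B$ be the average of $m=\lceil2\ln(2d^V)/\epsilon^2\rceil\leq2(Vq+1)/\epsilon^2$ independent draws from this mixture. Symmetrization and Theorem~\ref{thm:tropp} give $\E\|\hat B-B\|\leq2\sqrt{2\ln(2d^V)/m}\leq2\epsilon$. Thus $\F$ is covered by $2^{km}$ balls of radius $2\epsilon$. Choosing an element of $\F$ in each ball that meets $\F$ gives a $4\epsilon$-net.
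\end{proof}

\begin{thm}\label{thm:region}
For every class of $V$-copy measurements and all $S\geq V$,
\begin{equation}
\mathcal E^{\rm ind}(N,S,V)\leq2R_N+\epsilon+\sqrt{\frac{2h(\epsilon)\ln2}{N\lfloor S/V\rfloor}}.\label{eq:region}
\end{equation}
The learner outputs an element of $\F$. Conversely, if an inductive learner with resources $(N,S,V)$ has gap at most $\epsilon$, then
\begin{equation}
R_{\lceil N/\epsilon\rceil}\leq3\epsilon\qquad\text{and}\qquad h(4\epsilon)\leq4(Vq+1)(q+1)(NS+V)/\epsilon^2.
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal G\subseteq\F$ be a smallest $\epsilon$-net. By Lemma~\ref{lem:minimax}, applied to POVMs with outcomes in $\mathcal G$, it suffices to prove Eq.~\eqref{eq:region} on average over a finitely supported prior on $P$. Let $J$ be the best element of $\mathcal G$ for $P$. Write $z_i=(x_i,y_i)$ for the examples and $\ell(f,z_i)=(1-y_if(x_i))/2$.

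Split each example into $s=\lfloor S/V\rfloor$ blocks, each holding the index $i$, the label $y_i$, and $V$ copies of $\rho(x_i)$. Put the $n=Ns$ blocks in a uniformly random order $Z_1,\dots,Z_n$, and let $i_1,\dots,i_n$ be their indices. Since $I(J{:}Z_1\dots Z_n)\leq h(\epsilon)\ln2$, some $0\leq t\leq n/2$ satisfies
\begin{equation}
I(J{:}Z_{t+1}|Z_1\dots Z_t)\leq\delta:=2h(\epsilon)\ln2/n.
\end{equation}
As in Theorem~\ref{thm:occam}, apply the recovery map to the first $t$ blocks and measure the recovered register. The outcome $\hat J\in\mathcal G$ satisfies
\begin{equation}
\E\,\ell(\hat J,z_{i_{t+1}})\leq\E\,\ell(J,z_{i_{t+1}})+\sqrt\delta=\E\,L_P(J)+\sqrt\delta.\label{eq:unused}
\end{equation}

Condition on $P$, on the examples, on $i_1,\dots,i_t$ and on $\hat J$. Then $i_{t+1}=i$ with probability $w_i$, the fraction of the remaining blocks that belong to example $i$. We have $w_i\leq s/(n-t)\leq2/N$. The weights depend only on $i_1,\dots,i_t$, so they are independent of $P$ and of the examples. Symmetrization gives
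\begin{equation}
\E\big[L_P(\hat J)-\ell(\hat J,z_{i_{t+1}})\big]\leq\E\sup_{f\in\F}\sum_iw_i\big(L_P(f)-\ell(f,z_i)\big)\leq\E\sup_{f\in\F}\sum_i\sigma_iw_if(x_i)\leq2R_N.
\end{equation}
For the last step, the average over signs is convex and even in each $w_i$, so it does not decrease when $w_i$ is raised to $2/N$. Together with Eq.~\eqref{eq:unused}, this proves Eq.~\eqref{eq:region}.

The bound on $h(4\epsilon)$ follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:entropy}. For the other bound, fix $x_1,\dots,x_m$, draw random signs, and let $P$ be uniform over the pairs $(x_i,\sigma_i)$. Unless the test index occurs in the training set, its label is independent of everything the learner sees. The mean correlation of the prediction with the label is therefore at most $N/m$. Hence every learner, including a transductive one, has
\begin{equation}
\text{gap}\ \geq\ \tfrac12(R_m-N/m).\label{eq:radlower}
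\end{equation}
Take $m=\lceil N/\epsilon\rceil$.
\end{proof}

Equation~\eqref{eq:region} has the form of the decomposition in Ref.~\cite{BPJS}, now for an arbitrary class. The generalization term depends only on $N$, and the term due to unknown states depends only on the total number of copies.

\subsection{Transductive Learning}

One might expect the same rule for transductive learners, with $k^{\rm q}$ in place of $h$. The following example, proved in Appendix~\ref{app:blocks}, shows that it fails.

\begin{thm}\label{thm:blocks}
Let $q$ be a multiple of $8$, and let $K\leq d^{1/8}$ be a power of two. There is an embedding and a class of single-copy measurements with $R_N\leq N^{-1/2}+4d^{-1/2}$ and exact programs of $Kq$ qubits, such that
\begin{equation}
\mathcal E^{\rm tr}(N,S,1)\geq1/8\qquad\text{whenever }N\leq K/8\text{ and }NS<d^{1/8}.
\end{equation}
\end{thm}

For large $d$, this class can be learned from a constant number of known states, or from $\mathcal O(Kq)$ single copies. With at most $K/8$ distinct examples, it needs a number of copies exponential in $q$.

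\section{Testing Copy Complexity}\label{sec:V}

In this section, $\rho(x)$ ranges over all density matrices and $\F$ is a class of single-copy measurements. A learner may still find it useful to measure many copies of the test state jointly. We show that these copies can be moved into the program at polynomial cost.

\begin{thm}\label{thm:V}
In this setting,
\begin{equation}
k^{\rm q}(5\epsilon,1)\leq\big\lceil(2V+1)^2/\epsilon^2\big\rceil\,\big(k^{\rm q}(\epsilon,V)+Vq\big).
\end{equation}
\end{thm}

\begin{proof}
Let $W$ be a $k$-qubit processor with error $\epsilon$. By averaging, assume that it is invariant under permutations of the test copies. Let $\pi$ be the program for $f_A\in\F$. For states $\rho,\rho'$, put $\xi=\frac1V\sum_{i=0}^{V-1}\rho^{\otimes i}\otimes\rho'^{\otimes(V-1-i)}$. Telescoping $\rho^{\otimes V}-\rho'^{\otimes V}$ gives
\begin{equation}
\big|\Tr[A(\rho-\rho')]-V\Tr[W(\pi\otimes\xi\otimes(\rho-\rho'))]\big|\leq4\epsilon.\label{eq:telescope}
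\end{equation}
Given $P$, write $\Delta=\E_P[y\rho(x)]=p_+\rho_+-p_-\rho_-$, where $p_\pm$ are the label probabilities and $\rho_\pm$ the average states. Put $\rho_0=\openone/d$, and choose $\rho=p_+\rho_++p_-\rho_0$ and $\rho'=p_-\rho_-+p_+\rho_0$. Then $\rho-\rho'=\Delta-\rho_0\Tr\Delta$, and Eq.~\eqref{eq:telescope} becomes
\begin{equation}
\big|\Tr[A\Delta]-V\Tr[W(\pi\otimes\xi\otimes\Delta)]-c\Tr\Delta\big|\leq4\epsilon
\end{equation}
for some $|c|\leq V+1$.

Enlarge the memory by $V-1$ of the test systems and by one qubit with Pauli observable $Z_0$. It now has at most $k+Vq$ qubits. Set $W'=VW+(V+1)Z_0$, so that $\|W'\|\leq2V+1$. The program $\pi\otimes\xi$, with the extra qubit encoding $c$, has loss at most $L_P(f_A)+2\epsilon$. By Lemma~\ref{lem:uniform}, there is a program $\pi'$ for which $B=\Tr_\M[W'(\pi'\otimes\openone)]$ satisfies $\|A-B\|\leq4\epsilon$.

The operator $W'$ need not be a contraction. Apply Lemma~\ref{lem:amplify} with $\gamma=4\epsilon$ and $K=\lceil(2V+1)^2/\epsilon^2\rceil$. It gives a processor, independent of $A$, on which $\pi'^{\otimes K}$ implements an operator within $6\epsilon$ of $B$. This operator is within $10\epsilon$ of $A$, so the programming error is at most $5\epsilon$.
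\end{proof}

\begin{coro}\label{cor:poly}
Let $\F_q$ be classes of single-copy measurements on arbitrary $q$-qubit states, and let ``polynomial'' refer to $q$ and $1/\epsilon$. The following are equivalent:
\begin{enumerate}
\item $\F_q$ is transductively learnable with polynomial $N$, $S$ and $V$;
\item $\F_q$ is transductively learnable with polynomial $N$ and $S=V=1$;
\item $k^{\rm q}(\epsilon,1)$ is polynomial.
\end{enumerate}
The same holds for inductive learning, with either $k^{\rm c}(\epsilon,1)$ or $h(\epsilon)$ in the third statement.
\end{coro}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:V} give $1\Rightarrow3$. Theorem~\ref{thm:main} gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. For inductive learning, replace Theorem~\ref{thm:V} by Lemma~\ref{lem:entropy}, noting that $h$ does not depend on $V$.
\end{proof}

\section{Applications}\label{sec:app}

We now apply the equivalence to specific models, to the comparison between known and unknown states, and to unconstrained classifiers.

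\subsection{Models with Classical and Quantum Weights}

A parametric circuit with $N_g$ trainable two-qubit gates has $h(\epsilon)=\mathcal O(N_g\log(2N_g/\epsilon))$ \cite{Caro}. For $N>N_g$, Theorem~\ref{thm:main} gives an inductive learner with $S=1$ and gap $\mathcal O(\sqrt{N_g\log N/N})$. Up to the logarithm, this is the generalization bound of Ref.~\cite{Caro}, but it now includes all the copies used for training.

More generally, let any fixed circuit act on the test state and on a $k$-qubit ancilla whose state is trainable. The ancilla may need exponentially many gates to prepare, and yet $\mathcal O(k/\epsilon^2)$ examples suffice. No method that outputs a classical description can match this in general. For example, the swap test programs the class $\{\proj\psi\}$ exactly with $k=q$. This class has $h(1/10)=\Omega(d)$, because there are $2^{\Omega(d)}$ unit vectors with pairwise squared overlap at most $1/2$. By Theorem~\ref{thm:region}, an inductive learner with $V=1$ and small constant gap needs $\Omega(d/q^2)$ copies. Separations based on the swap test are known \cite{Huang,ALL}. Corollary~\ref{cor:poly} identifies all measurement classes that are polynomially learnable by transduction but not by induction.

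\subsection{Known versus Unknown Training States}

A known-state learner also yields programs, because its training set can be written in bits.

\begin{lemma}\label{lem:known}
Let $\mathcal A$ be a set of contractions on $V$ systems, regarded as classifiers of pure product states. Suppose that a known-state learner has gap at most $\epsilon$ on these inputs with $n$ examples. Then the class of functions $\rho\mapsto\Tr[A\rho^{\otimes V}]$, $A\in\mathcal A$, on all density matrices satisfies
\begin{equation}
k^{\rm c}(2\epsilon,V)\leq\big\lceil n\big(1+2Vd\log_2(1+8V)\big)\big\rceil.
\end{equation}
\end{lemma}

\begin{proof}
Take a $1/(4V)$-net of the unit sphere of $\mathbb C^d$ with at most $(1+8V)^{2d}$ points, and let $\mathcal X_0$ consist of the products of $V$ net points. As the dictionary, take the learner's mean outputs on the $(2|\mathcal X_0|)^n$ possible training sets over $\mathcal X_0$. By Lemma~\ref{lem:uniform}, each $A\in\mathcal A$ has a mixture $B$ of dictionary elements such that the expectation of $A-B$ has modulus at most $2\epsilon$ on $\mathcal X_0$.

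Let $\eta$ be the largest modulus of this expectation over all pure product states. Replacing one factor by a nearby net point changes its density matrix by at most $1/(2V)$ in trace norm. By the spectral decomposition of the difference, it changes the expectation by at most $\eta/(2V)$. Hence $\eta\leq2\epsilon+\eta/2$, so $\eta\leq4\epsilon$. Finally, $\rho^{\otimes V}$ is a mixture of pure product states.
\end{proof}

\begin{thm}\label{thm:price}
Consider classes of single-copy measurements on all density matrices.
\begin{enumerate}
\item If a known-state learner has gap at most $\epsilon$ with $n$ examples, then $C^{\rm ind}(4\epsilon,1)\leq2nd/\epsilon^2$.
\item There is a class with $R_N\leq N^{-1/2}$ for all $N$ and $C^{\rm tr}(1/400,1)=\Omega(d/q)$.
\end{enumerate}
\end{thm}

For the first part, Lemma~\ref{lem:known} gives $k^{\rm c}(2\epsilon,1)\leq7nd$, and Eq.~\eqref{eq:copy} applies. The second part is proved in Appendix~\ref{app:section}. It shows that no dimension-free bound on the copy complexity can follow from the Rademacher complexity alone.

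\subsection{Unconstrained Operations}

Finally, let $\F$ contain all $V$-copy measurements, on all density matrices. The best hypothesis is the Helstrom measurement of $\E_P[y\rho(x)^{\otimes V}]$. Several test copies are needed when the label is a nonlinear property, as in the entanglement example of Ref.~\cite{BPJS}. Tomography of the two average states, which have dimension $d^V$, uses order $d^{2V}$ examples.

\begin{thm}\label{thm:helstrom}
Fix $V$ and $\epsilon\leq(2e)^{-V}/8$. There are constants $c,c'>0$, depending only on $V$ and $\epsilon$, such that for $d\geq V$:
\begin{enumerate}
\item every transductive learner with gap at most $\epsilon$ has $N\geq c\,d^V$ and $NS\geq c\,d^{V+1}/q$;
\item an inductive learner attains gap $\epsilon$ with $S=V$ and $N\leq c'd^{V+1}$;
\item an inductive learner attains gap $\epsilon$ whenever $S\geq V$, $N\geq c'd^V$ and $NS\geq c'q\,d^{V+1}$.
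\end{enumerate}
\end{thm}

\begin{proof}
Part 1 is proved in Appendix~\ref{app:helstrom}. For any states $\tau_1,\dots,\tau_n$ in dimension $d^V$, comparison with the Hilbert--Schmidt norm gives $\E\|\sum_i\sigma_i\tau_i\|_1\leq\sqrt{nd^V}$. Hence $R_n\leq\sqrt{d^V/n}$, both for the inputs $\rho^{\otimes V}$ and for pure product inputs. This is the worst case of the bound in Ref.~\cite{BPJS}. Applying Lemma~\ref{lem:known} to empirical risk minimization gives, for every $\epsilon$,
\begin{equation}
k^{\rm c}(\epsilon,V)=\mathcal O\big(V\log(V+1)\,d^{V+1}/\epsilon^2\big).
\end{equation}
Part 2 follows from Theorem~\ref{thm:main}. Part 3 follows from Lemma~\ref{lem:entropy} and Theorem~\ref{thm:region}.
\end{proof}

So at fixed accuracy, transduction saves at most a logarithmic factor for unconstrained classifiers. Ref.~\cite{BPJS} estimates the knowledge gap of a transductive classifier based on phase estimation as roughly $(NS)^{-1/3}$, independently of $d$. The case $V=1$ shows that this estimate cannot hold uniformly over the states. Phase estimation finds the sign of an eigenvalue only if it resolves that eigenvalue, and the relevant eigenvalues can be of order $1/d$.

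\section{Conclusions and Outlook}\label{sec:end}

The number of copies needed to learn from unknown quantum states is determined, up to the factors in Eq.~\eqref{eq:copy}, by the size of the shortest programs for the hypotheses. These are counted in qubits for transductive learners and in bits for inductive ones. Every construction of a programmable measurement therefore gives a learner, and every lower bound on program size applies to all learners.

Several questions remain. Our training channels come from a minimax argument, and we make no claim about their gate complexity. The bounds do not determine the exact dependence on $\epsilon$ for each class, and the upper bounds require $S\geq V$. Finally, for transductive learners we have characterized the least value of $NS$, but not the whole set of feasible pairs $(N,S)$. Theorem~\ref{thm:blocks} shows that the simple description valid for inductive learners does not extend to them.

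\appendix

\section{Mathematical tools}\label{app:math}

We use three standard results, followed by two lemmas on processors.

\begin{lemma}[Minimax]\label{lem:minimax}
Let $\{g_i\}$ be a family of affine functions on a nonempty compact convex set in finite dimension. If every finite convex combination of the $g_i$ has minimum at most $c$, then there is a point at which all $g_i$ are at most $c$.
\end{lemma}

For finite families this is von Neumann's minimax theorem. The general case follows from the finite intersection property of the compact sets $\{g_i\leq c\}$.

\begin{thm}[Fawzi and Renner \cite{FR}]\label{thm:FR}
For every finite-dimensional state $\Omega_{ABC}$ there is a channel $\mathcal R$ from $B$ to $AB$ such that
\begin{equation}
F\big(\Omega_{ABC},(\mathcal R\otimes{\rm id}_C)(\Omega_{BC})\big)\geq e^{-I(A:C|B)/2},
\end{equation}
where $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$ is the root fidelity.
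\end{thm}

\begin{thm}[Matrix Rademacher series \cite{Tropp}]\label{thm:tropp}
For Hermitian matrices $X_j$ of dimension $D$, with $v=\|\sum_jX_j^2\|$,
\begin{equation}
\E\,\lambda_{\max}\Big(\sum_j\sigma_jX_j\Big)\leq\sqrt{2v\ln D},\qquad\E\Big\|\sum_j\sigma_jX_j\Big\|\leq\sqrt{2v\ln(2D)}.
\end{equation}
\end{thm}

\begin{lemma}[Amplification]\label{lem:amplify}
Let $W'$ be a Hermitian operator on a memory and a test system. Let $\bar W=\frac1K\sum_{j=1}^KW'_j$, where $W'_j$ acts on the $j$th of $K$ memories and on one common test system. Let $W''$ be obtained by clipping the eigenvalues of $\bar W$ to $[-1,1]$. If $B=\Tr_\M[W'(\pi\otimes\openone)]$ satisfies $\|B\|\leq1+\gamma$ with $\gamma\geq0$, then
\begin{equation}
\big\|\Tr_{\M^K}[W''(\pi^{\otimes K}\otimes\openone)]-B\big\|\leq\gamma+2\|W'\|/\sqrt K.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ket\phi$ purify $\pi$, and let $U$ be the isometry $\ket\psi\mapsto\ket\phi^{\otimes K}\ket\psi$. Then $U^\dagger\bar WU=B$, and $U^\dagger W'_iW'_jU=B^2$ for $i\neq j$. With $\delta=\|W'\|/\sqrt K$, it follows that
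\begin{equation}
(\bar WU-UB)^\dagger(\bar WU-UB)=U^\dagger\bar W^2U-B^2\leq\delta^2\openone.
\end{equation}
For $s>0$, let $E_s$ be the spectral projector on which $|\bar W|>1+\gamma+s$. Then
\begin{equation}
(1+\gamma+s)\|E_sU\|\leq\|E_s\bar WU\|\leq\delta+(1+\gamma)\|E_sU\|,
\end{equation}
so $\|E_sU\|\leq\delta/s$. Since $|\bar W-W''|\leq\gamma\openone+\int_0^\infty E_s\,ds$, we conclude that
\begin{equation}
\|U^\dagger(\bar W-W'')U\|\leq\gamma+\int_0^\infty\min\{1,\delta^2/s^2\}\,ds=\gamma+2\delta.\qedhere
\end{equation}
\end{proof}

The next lemma is a version of the Banach-space type argument of Kubicki, Palazuelos and P\'erez-Garc\'ia \cite{KPP}. We write $\tr$ for the trace on the test space divided by its dimension.

\begin{lemma}\label{lem:type}
Let $G_1,\dots,G_m$ be Hermitian operators on the test space with $\tr[(\sum_ja_jG_j)^2]\leq\|a\|_2^2$ for all real $a$, and put $G_\sigma=m^{-1/2}\sum_j\sigma_jG_j$. Then $\tr|G_\sigma|\leq1$. For every $k$-qubit processor $W$ and any programs $\pi_\sigma$, the operators $B_\sigma=\Tr_\M[W(\pi_\sigma\otimes\openone)]$ satisfy
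\begin{equation}
\E_\sigma\tr[B_\sigma G_\sigma]\leq\sqrt{2k\ln2/m}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\tr G_\sigma^2\leq1$. The Gram matrix of the $G_j$ is at most the identity, so $\sum_j|\tr[G_jX]|^2\leq\tr[X^\dagger X]$ for every operator $X$. Define the Hermitian operators $W_j=({\rm id}\otimes\tr)[W(\openone\otimes G_j)]$ on the memory. For a unit vector $u$ and an orthonormal basis $\{e_l\}$ of the memory, put $X_l=\bra{e_l}W\ket u$. Then
\begin{equation}
\sum_j\bra uW_j^2\ket u=\sum_{j,l}|\tr[G_jX_l]|^2\leq\sum_l\tr[X_l^\dagger X_l]=\tr\bra uW^2\ket u\leq1.
\end{equation}
Since $\tr[B_\sigma G_\sigma]\leq m^{-1/2}\lambda_{\max}(\sum_j\sigma_jW_j)$, Theorem~\ref{thm:tropp} completes the proof.
\end{proof}

\section{Derivation of the lower bounds}\label{app:lower}

\subsection{Copies That Cannot Replace Data}\label{app:blocks}

We prove Theorem~\ref{thm:blocks} using quantum fingerprints \cite{BCWW}. Let $\mathbb F$ be the field with $p=\sqrt d$ elements, partitioned into $K$ equal blocks $I_1,\dots,I_K$, and let $t=d^{1/8}$. An input is a pair $(j,v)$, where $v$ is a polynomial over $\mathbb F$ of degree less than $2t$. The input states and the hypotheses are
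\begin{equation}
\ket{\psi_{j,v}}=\sqrt{K/p}\sum_{u\in I_j}\ket{u,v(u)},\qquad A_v=\sum_{j=1}^K\proj{\psi_{j,v}}.
\end{equation}
Write $f_v$ for the classifier of $A_v$. The state $\bigotimes_j\psi_{j,v}$ is an exact program for it: the processor measures the block index $j$ of the test state, and then performs a swap test with the $j$th program register.

Distinct polynomials agree at fewer than $2t$ points. Hence $f_v(j,v')$ equals $1$ for $v=v'$, and otherwise lies between $0$ and $(2tK/p)^2\leq4d^{-1/2}$. For any $v_1,\dots,v_N$,
\begin{equation}
\E\max_v\sum_{i:v_i=v}\sigma_i\leq\Big(\E\sum_v\Big(\sum_{i:v_i=v}\sigma_i\Big)^2\Big)^{1/2}=\sqrt N.
\end{equation}
This gives the bound on $R_N$.

Now draw $v_+$ and $v_-$ independently and uniformly. Let $P$ choose $j$ and $y$ uniformly and set $x=(j,v_y)$. The overlap $\langle\psi_{j,v_+}|\psi_{j,v_-}\rangle$ lies in $[0,1]$ and has mean $1/p$. Therefore $f_{v_+}$ has mean correlation at least $(1-1/p)/2\geq3/8$ with the label.

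Fix all block indices and labels, and average the joint training and test state over $v_\pm$. Each matrix entry involves at most $2(NS+1)\leq2t$ values of the polynomials. Any $2t$ values at distinct points are independent and uniform, so the average is unchanged if $v_\pm$ are replaced by uniformly random functions. For such functions, different blocks are independent. If the test block does not occur in the training set, the averaged joint state is thus the same for both test labels. The learner's mean correlation is at most $N/K\leq1/8$, and its gap is at least $\frac12(\frac38-\frac18)=\frac18$.

\subsection{Small Rademacher Complexity and Long Programs}\label{app:section}

We prove part 2 of Theorem~\ref{thm:price}. The class is a random Euclidean ball of matrices, in the spirit of Dvoretzky's theorem \cite{FLM}.

Let $m=d/2$, and let $X_1,\dots,X_m$ be $m\times m$ matrices with independent uniform sign entries. For real unit vectors $a,u,v$, Hoeffding's inequality shows that $|\sum_ja_j\,u^TX_jv|>5\sqrt m$ has probability at most $2e^{-25m/2}$. Take $1/6$-nets of the three spheres, each with at most $13^m$ points. The supremum of the trilinear form is at most twice its maximum on the nets. Since $2\cdot13^{3m}e^{-25m/2}<1$, there is a choice of signs with $\|\sum_ja_jX_j\|\leq10\sqrt m\,\|a\|_2$ for all real $a$. Define
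\begin{equation}
G_j=\frac1{10\sqrt m}\begin{pmatrix}0&X_j\\X_j^T&0\end{pmatrix},\qquad\mathcal A=\Big\{\sum_ja_jG_j:\|a\|_2\leq1\Big\}.
\end{equation}
The elements of $\mathcal A$ are contractions, and $\tr G_j^2=1/100$. For every state $\rho$, the vector $(\Tr[G_j\rho])_j$ has norm at most $1$. The hypotheses are inner products with this vector, so $R_N\leq N^{-1/2}$.

Suppose that a $k$-qubit processor has error at most $1/400$. Each $G_\sigma$ belongs to $\mathcal A$, so it has a program with $\|B_\sigma-G_\sigma\|\leq1/200$. Lemma~\ref{lem:type} gives
\begin{equation}
\sqrt{2k\ln2/m}\geq\E\tr G_\sigma^2-\frac1{200}=\frac1{200}.
\end{equation}
Thus $k=\Omega(d)$, and Eq.~\eqref{eq:copy} gives the claim.

\subsection{Unconstrained Multi-Copy Measurements}\label{app:helstrom}

We prove part 1 of Theorem~\ref{thm:helstrom}. Choose a power of two $r$ with $d/(2V)<r\leq d/V$, and orthogonal subspaces $\mathcal H_1,\dots,\mathcal H_V$ of $\mathbb C^d$, each of dimension $r$. For a contraction $A_0$ on $\mathcal K=\mathcal H_1\otimes\dots\otimes\mathcal H_V$, let $\tilde A_0$ be the sum of its $V!$ conjugates under permutations of the copies. These have orthogonal supports. Hence $\tilde A_0$ is a permutation-invariant contraction whose compression to $\mathcal K$ is $A_0$.

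\textbf{Number of examples.} For a product basis vector $\ket u=\ket{u_1}\cdots\ket{u_V}$ of $\mathcal K$, let $\rho_u=\frac1V\sum_i\proj{u_i}$. If $A_0=\sum_u\sigma_u\proj u$, then $\Tr[\tilde A_0\rho_u^{\otimes V}]=\sigma_uV!/V^V$. Therefore $R_{r^V}\geq e^{-V}$, and Eq.~\eqref{eq:radlower} gives $N\geq(e^{-V}-2\epsilon)r^V\geq e^{-V}r^V/2$.

\textbf{Number of copies.} Let $W$ be a $k$-qubit processor with error at most $\epsilon$, which we may take to be permutation invariant on the test copies. Let $B$ be the operator implemented by the program for $\tilde A_0$, and let $X=\tilde A_0-B$. Then $|\Tr[X\rho^{\otimes V}]|\leq2\epsilon$ for all $\rho$. By polarization, all product states satisfy
\begin{equation}
\big|\Tr[X(\rho_1\otimes\dots\otimes\rho_V)]\big|=\frac1{V!}\Bigg|\sum_{I\subseteq\{1,\dots,V\}}(-1)^{V-|I|}\Tr\Big[X\Big(\sum_{i\in I}\rho_i\Big)^{\otimes V}\Big]\Bigg|\leq2\epsilon(2e)^V\leq\frac14.\label{eq:polar}
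\end{equation}

We apply Lemma~\ref{lem:type} to the compression of $W$ to the test space $\mathcal K$. Let $u$ now range over the product basis of the first $V-1$ factors, and let $Q$ range over the $r^2$ Pauli operators on the last factor. The $m=r^{V+1}$ operators $G_{u,Q}=r^{(V-1)/2}\proj u\otimes Q$ are orthonormal for $\tr$, and
\begin{equation}
G_\sigma=\sum_u\proj u\otimes\frac1r\sum_Q\sigma_{u,Q}\,Q.
\end{equation}
We have $\tr G_\sigma^2=1$. We also have $\E\tr G_\sigma^4\leq3$, because in each block at most $3r^4$ quadruples of Pauli operators survive the average over signs. H\"older's inequality then gives $\E\tr|G_\sigma|\geq1/\sqrt3$.

For each $\sigma$ take $A_0={\rm sign}(G_\sigma)$, and let $B_\sigma$ be the compression of the corresponding $B$ to $\mathcal K$. The operator $G_\sigma$ has an eigenbasis of product vectors and $\tr|G_\sigma|\leq1$. Equation~\eqref{eq:polar} therefore gives $\tr[B_\sigma G_\sigma]\geq\tr|G_\sigma|-1/4$. By Lemma~\ref{lem:type},
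\begin{equation}
\sqrt{2k\ln2/r^{V+1}}\geq\frac1{\sqrt3}-\frac14,
\end{equation}
so $k\geq r^{V+1}/13$. Equation~\eqref{eq:copy} now gives $NS\geq(d/2V)^{V+1}/(13(q+1))$.

\end{document}
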